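# A polylogarithmic bound for the damped Newton method for concave operators of Pick type in ordered Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of steps of a non-local Newton iteration for concave equations with resolvent positive derivatives in a Banach space ordered by a closed, solid, normal cone. We assume that the operator is a limit of shifted Pick maps, with derivative bounded on order intervals. This holds for stochastic Riccati operators. If there is a strict subsolution, then Newton's method with one universal sequence of step lengths, started at any stabilizing point, reaches relative accuracy $\delta$ in $O(\log^3\kappa+\log\log(1/\delta))$ steps. Here $\kappa$ is a condition number of the problem and the starting point, and the implied constant is absolute. Without the Pick property, every deterministic method based on values and derivatives can need $\kappa/8$ evaluations. For stabilizable stochastic Riccati equations with bounded coefficients and positive definite weights, we also remove the need for a stabilizing initial guess.

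## 1 Introduction

In an ordered space, convexity can take the place of a good initial guess in Newton's method [19]. The best known instance is Kleinman's iteration for the algebraic Riccati equation [13]. Damm and Hinrichsen extended it to the rational matrix equations of stochastic control [4], and then isolated the mechanism behind it [5]. Suppose that $f$ is concave, its derivatives are resolvent positive, the cone is solid and regular, and $f(\hat x)\ge0$ for some $\hat x$. Then, under mild smoothness conditions, Newton's method converges from every point at which the derivative is stable. Recent convergence theorems of this kind can be found in [1], [17].

This leaves open how long it takes to get near the solution. For linear quadratic control, the global estimates in [8], [9] give iteration counts that are polynomial in a condition number, and hence exponential in its number of digits. The rates in [10] are asymptotic. For monotone polynomial systems there are explicit bounds [7], [18], which rely on the componentwise order and depend on the number of variables. One can also pass to a linear matrix inequality [2] and apply an interior point method [16]. The conditioning then enters logarithmically, but the iteration bound grows like the square root of the matrix size.

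We prove a bound that is polylogarithmic in the condition number and depends neither on the dimension nor on the cone. We work with continuously differentiable concave maps whose derivatives are bounded on order intervals. The essential new hypothesis is that $f$ be of *Pick type*. A linear operator is resolvent positive exactly if it is a limit of operators $P-\omega I$ with $P$ positive. We ask that $f$ be a limit of maps $F-\omega I$, where $F$ extends holomorphically and preserves positivity of the imaginary part. Stochastic Riccati operators and the $L^2$-sensitivity operator, the two applications in [5], are of this type.

For such $f$, suppose that $f(\hat x)>0$ for some $\hat x$. We show that a fixed alternation of damped and full Newton steps reaches relative accuracy $\delta$ from any stabilizing point after
$$O\bigl(\log^3\kappa+\log\log(1/\delta)\bigr)$$
steps. The number $\kappa$ compares the variation of the derivative between $\hat x$ and the first iterate with the margin $f(\hat x)$. If only $f(\hat x)\ge0$ and the cone is regular, the error after $k$ steps is at most twice the error caused by perturbing the equation by a relative amount $2^{1-k^{1/3}/100}$. Concavity and resolvent positivity alone do not permit a polylogarithmic bound for any deterministic method that uses values and derivatives. We count linear solves in exact arithmetic, and we make no claim about the speed of the undamped iteration.

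The proof splits a vector into dyadic pieces by the resolvent identity and estimates each piece by a Schwarz–Pick inequality. The splitting is modelled on the Rademacher–Menshov argument, which is closely related to the logarithmic bound for triangular truncation [14]. The inequality plays a role similar to the compatibility condition for concave maps in [16]. Holomorphic self-maps have been used for matrix equations before, for instance in [11].

Section 2 collects the linear theory that we need. Section 3 introduces maps of Pick type and proves the basic inequality. Section 4 contains the convergence theorems and states the lower bound, which is proved in the Appendix. Section 5 treats Riccati and sensitivity equations in Hilbert spaces.

## 2 Resolvent positive operators and order unit norms

Let $\mathcal X$ be a real Banach space, ordered by a closed, solid, normal convex cone $C$ with dual cone $C^*$. We write $x\ge y$ for $x-y\in C$ and $x>y$ for $x-y\in\operatorname{int}C$. Order intervals are denoted by $[x,y]$. Every $u>0$ defines an equivalent norm
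$$\|x\|_u=\inf\{t\ge0:\ -tu\le x\le tu\},$$
and we use the same symbol for the induced operator norm. Logarithms are to base 2.

A bounded linear operator $T$ is *positive* if $TC\subset C$. It is *resolvent positive* if $(\sigma-T)^{-1}$ is positive for all large real $\sigma$. It is *stable* if its spectral abscissa $\beta(T)$ is negative. We quote the following from [5, Theorems 2.6 and 2.7, Lemma A.2].

**Theorem 2.1** *Let $T$ be resolvent positive.*

- (a) *For real $\sigma$, the operator $\sigma-T$ has a positive inverse if and only if $\sigma>\beta(T)$. This inverse maps $\operatorname{int}C$ into itself.*
- (b) *There is a nonzero $\ell\in C^*$ with $T^*\ell=\beta(T)\ell$.*
- (c) *If $Tx<0$ for some $x\ge0$, then $T$ is stable.*

## 3 Concave maps of Pick type

Let $D\subset\mathcal X$ be open and convex with $D+C=D$. Let $f:D\to\mathcal X$ be continuously Fréchet differentiable, with derivative $T_x=f'_x$. We put
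$$E_x(p)=f(x)-T_xp-f(x-p).$$
If $f$ is concave with respect to the order, then $E_x$ is convex, $E_x\ge0$ and $E_x(0)=0$.

In the complexification of $\mathcal X$ let $\Omega=\{x+iy:\ y>0\}$. For $v\in\mathcal X$ let $D_v=v+\operatorname{int}C$.

**Definition 3.1** *A map $F:D_v\to\mathcal X$ is a Pick map if it extends holomorphically to an open set containing $D_v\cup\Omega$, with $\operatorname{Im}F\ge0$ on $\Omega$.*

*The map $f$ is of Pick type if for every $v\in D$ there are Pick maps $F_\nu$ on $D_v$ and real numbers $\omega_\nu$ such that $f_\nu=F_\nu-\omega_\nu I$ satisfies $f_\nu\to f$ and $f_\nu'\to f'$ locally uniformly on $D_v$.*

**Remark 3.2** (i) Expanding $\operatorname{Im}F(x+i\varepsilon y)$ in $\varepsilon$ shows that a Pick map has positive derivatives. Hence it is order preserving.

(ii) If $f$ is of Pick type, then for $t\ge0$ the operator $e^{tT_x}$ is the limit of the positive operators $e^{-t\omega_\nu}\exp(tF'_{\nu,x})$. Taking Laplace transforms shows that $T_x$ is resolvent positive.

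(iii) Conversely, every resolvent positive linear operator $T$ is of Pick type, since $\nu^2(\nu-T)^{-1}-\nu I\to T$.

(iv) The maps of Pick type form a convex cone containing the constants. On $D=\operatorname{int}C$ it contains the maps $x\mapsto\varphi(\langle x,\ell\rangle)c$, where $c\in C$, $\ell\in C^*\setminus\{0\}$ and $\varphi$ is operator monotone on $(0,\infty)$.

The next lemma is the only place in the convergence theory where holomorphy is used.

**Lemma 3.3** *Let $f$ be concave and of Pick type, let $v\in D$ and let $x\ge v$.*

- (i) *If $0\le p\le x-v$ and $0\le t\le1$, then $E_x(tp)\le t^2E_x(p)$.*
- (ii) *Let $\sigma>\beta(T_x)$ and $R=(\sigma-T_x)^{-1}$. If $0\le h\le\sigma(x-v)+f(v)-f(x)$, then $p=Rh$ satisfies $0\le p\le x-v$ and*
$$R\,E_x(tp)\le\frac{t^2}{1-t}\,p,\qquad0\le t<1.$$

**Proof:** We use the Nevanlinna representation [6] in the following form. Let $\varphi$ be a scalar function that is holomorphic near the upper half plane and the interval $(-1,\infty)$. Suppose it is real on this interval and has nonnegative imaginary part in the half plane. Then
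$$\varphi(\zeta)=\varphi(0)+\int_{[0,1]}\frac{\zeta}{1+s\zeta}\,d\mu(s)$$
with a finite positive measure $\mu$. Consequently
$$-\tfrac12\varphi''(0)=\int s\,d\mu\le\varphi'(0),\qquad
\varphi(0)-t\varphi'(0)-\varphi(-t)=t^2\int\frac{s}{1-st}\,d\mu .\tag{1}$$

Choose $v'\in D$ with $v'<v$, and take approximations $f_\nu$ on $D_{v'}$.

(i) First let $f=F-\omega I$ with a Pick map $F$ on $D_{v'}$, and let $0<p<x-v'$. Apply (1) to $\varphi(\zeta)=\langle F(x+\zeta p),\ell\rangle$ for all $\ell\in C^*$. For $0\le t<1$ this gives
$$E_x(tp)\le t^2E_x(p),\qquad E_x(tp)\le\frac{t^2}{1-t}B(p),\qquad\text{where }B(p)=-\tfrac12F''_x(p,p).\tag{2}$$
The first inequality extends by continuity to $0\le p\le x-v$, and it passes to the limit $f_\nu\to f$.

(ii) Concavity gives $f(v)-f(x)\le-T_x(x-v)$. Hence $h\le(\sigma-T_x)(x-v)$, and so $0\le p\le x-v$.

We may assume that both inequalities for $h$ are strict. Indeed, take $u>0$ and put $x_\varepsilon=x+\varepsilon Ru$. By concavity, $\sigma x_\varepsilon-f(x_\varepsilon)\ge\sigma x-f(x)+\varepsilon u$. So $x_\varepsilon$ and $h+\varepsilon u/2$ satisfy the strict inequalities, and $\sigma>\beta(T_{x_\varepsilon})$ for small $\varepsilon>0$. We can then let $\varepsilon\to0$.

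In the strict case we have $0<p<x-v$. For large $\nu$, all these strict inequalities remain true for $f_\nu$ and $p_\nu=(\sigma-f'_{\nu,x})^{-1}h$, and $p_\nu\to p$. It therefore suffices to treat $f=F-\omega I$.

In this case $(\sigma+\omega)p=F'_xp+h>0$, so $\sigma+\omega>0$. The positive operator $P=F'_x/(\sigma+\omega)$ satisfies $Pp<p$. Thus $\|P\|_p<1$ and $R=(\sigma+\omega)^{-1}\sum_{m\ge0}P^m$. Define
$$y_0(\zeta)=x+\zeta p,\qquad
y_{m+1}(\zeta)=\frac{F(y_m(\zeta))+\sigma x-f(x)+\zeta h}{\sigma+\omega}.$$
If $\operatorname{Im}\zeta>0$, then all $y_m(\zeta)$ lie in $\Omega$. If $\zeta\ge-1$, then $y_m(\zeta)\ge v$ by induction, because $F$ is order preserving and $\sigma x-f(x)+\zeta h\ge\sigma v-f(v)$. So (1) applies to $\langle y_m(\zeta),\ell\rangle$ for every $\ell\in C^*$.

By induction, $y_m(0)=x$ and $y_m'(0)=p$. The vectors $s_m=-\frac12y_m''(0)$ satisfy $s_0=0$ and $s_{m+1}=Ps_m+B(p)/(\sigma+\omega)$, so $s_m\to RB(p)$. By (1) we have $s_m\le p$, whence $RB(p)\le p$. Applying $R$ to the second inequality in (2) finishes the proof. $\square$

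## 4 Damping and the speed of Newton's method

We keep the notation of Section 3 and impose the following conditions.

**Assumption 4.1**

- (H1) $f$ is concave and continuously differentiable on $D$.
- (H2) The $T_x$ are resolvent positive and are bounded on order intervals in $D$.
- (H3) There is a stabilizing $x_0\in D$, that is, $T_{x_0}$ is stable.
- (H4) There is an $\hat x\in D$ with $f(\hat x)\ge0$.
- (H5) $f$ is of Pick type.

We call $v\in D$ a *subsolution* if $f(v)\ge0$. We study the iteration
$$x_{k+1}=x_k-\alpha_kd_k,\qquad d_k=T_{x_k}^{-1}f(x_k),\qquad\alpha_0=1,\quad0<\alpha_k\le1.\tag{3}$$
The residuals $r_k=-f(x_k)$ satisfy
$$r_{k+1}=(1-\alpha_k)r_k+E_{x_k}(\alpha_kd_k).\tag{4}$$
The monotonicity argument of [5, Theorem 4.2] is not affected by damping. We include it for completeness.

**Lemma 4.2** *Under (H1)–(H4) the iteration (3) is well defined. For $k\ge1$ the operator $T_{x_k}$ is stable, $r_k\ge0$, and every subsolution $v$ satisfies*
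$$v\le x_k-d_k\le x_{k+1}\le x_k .$$

**Proof:** Suppose that $T_{x_k}$ is stable, and that $r_k\ge0$ if $k\ge1$. From
$$0\le f(v)\le f(x_k)+T_{x_k}(v-x_k)=-T_{x_k}(x_k-d_k-v)\tag{5}$$
we get $v\le x_k-d_k$. For $k\ge1$ we also have $d_k\ge0$. In all cases $x_{k+1}\ge\hat x$, so $x_{k+1}\in D$, and $r_{k+1}\ge0$ by (4).

Suppose that $T_{x_{k+1}}$ is not stable. Then $T_{x_{k+1}}^*\ell=\beta\ell$ for some $\beta\ge0$ and some nonzero $\ell\in C^*$. Concavity gives $\langle f(x_{k+1}),\ell\rangle\ge\beta\langle x_{k+1}-\hat x,\ell\rangle\ge0$. By (4), the nonnegative function $p\mapsto\langle E_{x_k}(p),\ell\rangle$ therefore vanishes at $\alpha_kd_k$. Its derivative vanishes there too, so $T_{x_k}^*\ell=T_{x_{k+1}}^*\ell=\beta\ell$. This contradicts the stability of $T_{x_k}$. $\square$

To fix the scale of the problem, choose $u>0$ and a number $\gamma>0$ such that for all $x,y\in[\hat x,x_1]$
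$$x_1-\hat x\le u,\qquad r_1\le\gamma u,\qquad T_xu\le\gamma u,\qquad\|T_x-T_y\|_u\le\gamma .\tag{6}$$
For example, any $u>0$ with $u\ge x_1-\hat x$ will do, together with $\gamma=2\sup_{x\in[\hat x,x_1]}\|T_x\|_u$. To check the second condition, note that $r_1\le-T_{x_1}(x_1-\hat x)$.

Integration along a segment gives
$$E_x(p)\le\gamma\|p\|_u\,u\qquad\text{if }x,\ x-p\in[\hat x,x_1].\tag{7}$$
Since $0\le d_k\le u$, it follows from (4) that $r_k\le\gamma u$ for all $k\ge1$.

Our main estimate contains no bound on any inverse derivative.

**Theorem 4.3** *Let Assumption 4.1 and (6) hold. Let $L\ge1$ be an integer and $\varepsilon=2^{-L}$. Suppose that $1\le k_0<k_1$ and*
$$\alpha_k\le\frac1{512(L+1)^2}\quad(k_0\le k<k_1),\qquad\sum_{k=k_0}^{k_1-1}\alpha_k\ge2L .$$
*Then for every subsolution $v\ge\hat x$ there is a $w\in[\hat x,x_1]$ with*
$$f(w)\ge-\varepsilon\gamma u\qquad\text{and}\qquad x_{k_1}-v\le2(w-v).$$

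**Proof:** Put $K=2L+2$ and $\eta=1/(4K^2)$. The condition on the step lengths then reads $\alpha_k\le\eta/32$.

In Steps 1–3 we fix $k$ with $k_0\le k<k_1$ and write $x=x_k$, $T=T_x$, $E=E_x$ and $a=x-v$. Thus $0\le a\le u$. Set
$$\sigma_j=2^j\varepsilon\gamma,\qquad R_j=(\sigma_j-T)^{-1}\quad(0\le j\le K-1),$$
$$\mathcal B=\{b:\ 0\le b\le\gamma u,\ R_0b\le\eta a\}.$$

*Step 1. For every $b\in\mathcal B$ there is a $b'\in\mathcal B$ with*
$$E(R_0b)\le\tfrac12b'+\varepsilon\gamma u .\tag{8}$$

Let $q=R_0b$. By the resolvent identity, $q=p_0+\dots+p_{K-1}$, where
$$p_j=(R_j-R_{j+1})b=R_jh_j,\quad h_j=\sigma_jR_{j+1}b\quad(j\le K-2),\qquad p_{K-1}=R_{K-1}b .$$
All $p_j$ are nonnegative, and $Kp_j\le K\eta a\le a$. By convexity,
$$E(q)\le\tfrac12b'+\frac1KE(Kp_{K-1}),\qquad\text{where }\ b'=\frac2K\sum_{j=0}^{K-2}E(Kp_j).$$
Since $\sigma_{K-1}=2\gamma/\varepsilon$, we have $(\sigma_{K-1}-T)u\ge\gamma u/\varepsilon$ by (6). Hence $p_{K-1}\le\gamma R_{K-1}u\le\varepsilon u$, and (7) gives (8). It also gives $0\le b'\le2K\eta\gamma u\le\gamma u$.

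It remains to bound $R_0b'$. For $j\le K-2$ we have $R_{j+1}b\le q\le\eta a$, so
$$0\le h_j/\eta\le\sigma_ja\le\sigma_j(x-v)+f(v)-f(x).$$
Apply Lemma 3.3(ii) with $\sigma=\sigma_j$, $h=h_j/\eta$ and $t=K\eta\le1/2$. This yields
$$R_jE(Kp_j)\le2K^2\eta\,p_j=\tfrac12p_j .$$
The operator $R_0(\sigma_j-T)=I+(\sigma_j-\sigma_0)R_0$ is positive. Applying it to both sides, we obtain
$$R_0E(Kp_j)\le\tfrac12R_0h_j=\tfrac12\sigma_jR_{j+1}q\le\tfrac12q .$$
The last inequality holds because $(\sigma_{j+1}-T)q=b+(\sigma_{j+1}-\sigma_0)q\ge\sigma_jq$. Summing over $j$ gives $R_0b'\le q\le\eta a$. Thus $b'\in\mathcal B$.

*Step 2. For every $b\in\mathcal B$ there is a $y\in[v,x]$ with*
$$f(y)\ge f(x)+\tfrac12b-2\varepsilon\gamma u .\tag{9}$$

Put $b_0=b$ and $b_{m+1}=b_m'$ as in Step 1. Let $\bar b=\sum_{m\ge0}2^{-m-1}b_m$ and $p=R_0\bar b$. The series converges in norm, and $0\le p\le\eta a$. By the convexity and continuity of $E$ and by (8),
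$$E(p)\le\sum_{m\ge0}2^{-m-1}E(R_0b_m)\le\sum_{m\ge0}2^{-m-2}b_{m+1}+\varepsilon\gamma u=\bar b-\tfrac12b+\varepsilon\gamma u .$$
For $y=x-p$ we have $f(y)=f(x)+\bar b-\sigma_0p-E(p)$. Since $\sigma_0p\le\varepsilon\gamma u$, this gives (9).

*Step 3. The error of the damped step.* Write $\alpha=\alpha_k$ and $e_k=E(\alpha d_k)$. By Lemma 3.3(i) and (7), we have $e_k\le\alpha^2\gamma u$. By Lemma 3.3(ii) with $\sigma=0$ and $h=r_k$,
$$R_0e_k\le(-T)^{-1}e_k\le2\alpha^2d_k\le2\alpha^2a .$$
Hence $\eta e_k/(2\alpha^2)\in\mathcal B$. Since $\eta/(4\alpha^2)\ge8/\alpha$, Step 2 provides a point $y_k\in[v,x_k]$ with
$$f(y_k)\ge-r_k+\frac8{\alpha_k}e_k-2\varepsilon\gamma u .\tag{10}$$

*Step 4. Induction along the iteration.* Define $\tau_{k_0}=\varepsilon$ and $\tau_{k+1}=\min\{1,(1+\alpha_k/2)\tau_k\}$. We claim that for $k_0\le k\le k_1$ there are points $z_k\in[v,x_1]$ with
$$f(z_k)\ge\tau_kr_k-2\varepsilon\gamma u .\tag{11}$$
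We can take $z_{k_0}=v$, because $r_{k_0}\le\gamma u$. Given $z_k$, put $\theta=\alpha_k\tau_k/4$ and $z_{k+1}=(1-\theta)z_k+\theta y_k$. Using concavity, (10), (11), $\tau_k\le1$ and (4), we find
$$\begin{aligned}
f(z_{k+1})+2\varepsilon\gamma u&\ge\bigl((1-\theta)\tau_k-\theta\bigr)r_k+2\tau_ke_k\\
&\ge\tau_k(1-\alpha_k/2)\,r_k+2\tau_ke_k\\
&\ge\tau_k(1+\alpha_k/2)\bigl((1-\alpha_k)r_k+e_k\bigr)\ \ge\ \tau_{k+1}r_{k+1}.
\end{aligned}$$
This proves (11).

Since $1+s\ge2^s$ on $[0,1]$, the product of the factors $1+\alpha_k/2$ is at least $2^L$. So $\tau_{k_1}=1$. The point $w=(z_{k_1}+x_{k_1})/2$ satisfies $f(w)\ge-\varepsilon\gamma u$ by (11) and concavity. Moreover $2(w-v)\ge x_{k_1}-v$, because $z_{k_1}\ge v$. $\square$

The step lengths can be chosen without any knowledge of the problem. The *universal sequence* has $\alpha_0=1$, followed by blocks $s=1,2,\dots$, where
$$\text{block } s \text{ consists of } 8^s \text{ steps with } \alpha_k=4^{-s} \text{ and then } 8^s \text{ steps with } \alpha_k=1.\tag{12}$$
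Block $s$ is completed by the index $k=3\cdot8^s$. We put
$$\varepsilon_k=2^{\,1-k^{1/3}/100}.$$

**Corollary 4.4** *Let Assumption 4.1 and (6) hold, and use the step lengths (12). For every $k\ge1$ and every subsolution $v\ge\hat x$ there is a $w\in[\hat x,x_1]$ with*
$$f(w)\ge-\varepsilon_k\gamma u,\qquad x_k-v\le2(w-v).\tag{13}$$
*Suppose in addition that $C$ is regular, that is, decreasing sequences which are bounded below converge. Let $x_+(\varepsilon)$ be the largest solution of $f(x)+\varepsilon\gamma u=0$. Then*
$$0\le x_k-x_+(0)\le2\bigl(x_+(\varepsilon_k)-x_+(0)\bigr).$$

**Proof:** If $k<3\cdot8^6$, then $\varepsilon_k\ge1$ and we take $w=x_k$. Otherwise let $s\ge6$ be maximal with $3\cdot8^s\le k$. Theorem 4.3 applies to the damped half of block $s$, with $L=2^{s-5}-1$. Here $L+1>(k/24)^{1/3}/32>k^{1/3}/100$. Since the iterates decrease, (13) follows.

For a regular cone and $\varepsilon\ge0$, it is shown in [5, Theorem 4.2] that $x_+(\varepsilon)$ exists and dominates every solution of $f(x)+\varepsilon\gamma u\ge0$. Now take $v=x_+(0)$ in (13). $\square$

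Corollary 4.4 includes the critical case, in which the derivative at the solution is singular. With a strict subsolution we obtain the announced bound, and regularity of the cone is not needed.

**Theorem 4.5** *Let Assumption 4.1 and (6) hold, and suppose that*
$$f(\hat x)\ge\frac\gamma\kappa\,u\qquad\text{for some }\kappa\ge2 .\tag{14}$$
*Then the iteration (3) with the step lengths (12) converges in norm to a stabilizing solution $x_+$ of $f(x)=0$, which is the largest subsolution. There is an absolute constant $c$ such that for $0<\delta\le1/4$*
$$0\le x_k-x_+\le\delta\,(x_+-\hat x)\qquad\text{whenever }\ k\ge c\Bigl(\log^3\kappa+\log\log\frac1\delta\Bigr).$$

**Proof:** Let $v$ and $w$ be as in (13). By (14) and concavity,
$$\tilde v=\frac{w+\kappa\varepsilon_k\hat x}{1+\kappa\varepsilon_k}$$
is a subsolution in $[\hat x,x_1]$, and $w=\tilde v+\kappa\varepsilon_k(\tilde v-\hat x)$. Hence
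$$0\le x_k-\tilde v\le\tfrac12(x_k-v)+\kappa\varepsilon_ku .$$
Let $\lambda_k$ be the $\|\cdot\|_u$-distance from $x_k$ to the set of subsolutions in $[\hat x,x_1]$. We have shown that $\lambda_k\le\lambda_k/2+\kappa\varepsilon_k$, so $\lambda_k\to0$.

For $j\ge k$ and every subsolution $v$ we have $v\le x_j\le x_k$. So $(x_k)$ is a Cauchy sequence. Its limit $x_+$ dominates all subsolutions and satisfies $f(x_+)\le0$. It is also a limit of subsolutions, so $f(x_+)=0$. It is stabilizing because $-T_{x_+}(x_+-\hat x)\ge f(\hat x)>0$.

Now take $v=x_+$. Since $\tilde v\le x_+$, we have $w\le x_++\kappa\varepsilon_k(x_+-\hat x)$, and (13) gives
$$x_k-x_+\le2\kappa\varepsilon_k(x_+-\hat x).\tag{15}$$

Let $\mu_k\in[0,1]$ be the least number with $x_k-x_+\le\mu_k(x_k-\hat x)$. The sequence $(\mu_k)$ is nonincreasing. Consider a step with $\alpha_k=1$ and $\mu_k>0$. Using in turn Lemma 3.3(i) with (7), then (14), and then (5), we get
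$$-T_{x_k}(x_{k+1}-x_+)=E_{x_k}(x_k-x_+)\le\mu_k^2\gamma u\le\kappa\mu_k^2f(\hat x)\le-\kappa\mu_k^2\,T_{x_k}(x_{k+1}-\hat x).$$
Therefore $\kappa\mu_{k+1}\le(\kappa\mu_k)^2$.

By (15), we have $\kappa\mu_k\le1/2$ for $k\ge k_*=10^6(3+2\log\kappa)^3$. Let $m=\lceil\log\log(1/\delta)\rceil$, and let $s$ be minimal with $8^{s-1}\ge\max\{k_*,m\}$. Block $s$ starts after $k_*$, contains at least $m$ full steps, and is completed by the index $192\max\{k_*,m\}$. From then on $\kappa\mu_k\le\delta$, and so
$$x_k-x_+\le\frac{\mu_k}{1-\mu_k}(x_+-\hat x)\le\delta(x_+-\hat x).\qquad\square$$

Hypothesis (H5) cannot be omitted, whatever deterministic method one uses.

**Theorem 4.6** *Let $n\ge2$, and order $\mathbb R^{n^2(n+1)}$ componentwise. There is a finite family of $C^\infty$ maps on this space which satisfy (H1)–(H4), (6) and (14) with*
$$\hat x=-\mathbf 1,\qquad x_0=\mathbf 1,\qquad u=2\cdot\mathbf 1,\qquad\gamma=2,\qquad\kappa=8n,$$
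*and which has the following property. Every deterministic method that evaluates $(f,f')$ at fewer than $n$ adaptively chosen points misses the unique zero of some member of the family by at least $1/40$ in the maximum norm.*

The proof is given in the Appendix.

**Remark 4.7** (i) If $f(\hat x)>0$, then $x_1>\hat x$ by (5), and we may choose $u=x_1-\hat x$. Then $T_{x_1}u\le0$, so the third condition in (6) follows from the fourth. In this case $\gamma$ only has to bound the first residual and the *variation* of the derivative, not its size.

(ii) The first step may lead far away from the solution, as noted in [5, Remark 4.7]. This affects Theorem 4.5 only through $\log\kappa$.

(iii) We have not optimized the constants. The scalar equation $\kappa^{-1}-x^2=0$ with $x_0=1$ shows that (3) needs at least of the order of $\log\kappa$ steps. We do not know whether the exponent 3 is optimal, or whether damping is necessary under Assumption 4.1.

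## 5 Application to generalized algebraic Riccati equations

Let $\mathcal X$ be the space of bounded self-adjoint operators on a complex Hilbert space $H$, ordered by the cone of nonnegative operators. This cone is closed, solid and normal, but it is not regular if $\dim H=\infty$. Here $X>0$ means that $X$ is nonnegative and invertible. All coefficients below are bounded operators.

We need two standard facts.

**Lemma 5.1** *Let $M>0$ and $\Psi(Z)=\sum_iK_i^*ZK_i$, where the sum is finite.*

- (i) *If $\operatorname{Im}Z>0$ or $\operatorname{Im}Z<0$, then $M+\Psi(Z)$ is invertible.*
- (ii) *The map $Y\mapsto(M+\Psi(Y^{-1}))^{-1}$ is concave on $\{Y>0\}$. It is holomorphic near this set and on $\Omega$, and it has nonnegative imaginary part on $\Omega$.*

**Proof:** (i) By taking adjoints we may assume $\operatorname{Im}Z>0$. Choose $s>0$ with $s\operatorname{Re}Z+\operatorname{Im}Z\ge0$. Then $(s-i)(M+\Psi(Z))$ has real part at least $sM$.

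(ii) The assertions about $\Omega$ follow from (i), because inversion reverses the sign of the imaginary part. Concavity follows from the formula
$$\bigl\langle(M+\Psi(Y^{-1}))^{-1}\xi,\xi\bigr\rangle=\min\Bigl\{\langle M^{-1}\zeta,\zeta\rangle+\sum_i\langle Y\eta_i,\eta_i\rangle:\ \zeta+\sum_iK_i^*\eta_i=\xi\Bigr\},$$
whose right side is a minimum of affine functions of $Y$. $\square$

### 5.1 Stochastic linear quadratic control

Consider the system $dx=(Ax+Bu)\,dt+\sum_{i=1}^N(A_ix+B_iu)\,dw_i$, with a quadratic cost given by a self-adjoint, possibly indefinite weight $M$. Put
$$\Pi(X)=\sum_{i=1}^N[A_i,B_i]^*X[A_i,B_i],\qquad
\Lambda(X)=\begin{bmatrix}A^*X+XA&XB\\B^*X&0\end{bmatrix}+\Pi(X)+M .$$
The Riccati operator is the Schur complement
$$\mathcal R(X)=\Lambda_{11}(X)-\Lambda_{12}(X)\Lambda_{22}(X)^{-1}\Lambda_{21}(X)\qquad\text{on }D=\{X:\ \Lambda_{22}(X)>0\}.$$
Discrete-time equations correspond to $A=-I/2$ and $B=0$.

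**Proposition 5.2** *The operator $\mathcal R$ satisfies (H1), (H2) and (H5).*

**Proof:** The set $D$ is open and convex, and $D+C=D$. Completing the square shows that $\mathcal R(X)$ is the minimum over $F$ of the affine expressions $\begin{bmatrix}I\\F\end{bmatrix}^*\Lambda(X)\begin{bmatrix}I\\F\end{bmatrix}$. So $\mathcal R$ is concave. Its derivative is bounded on order intervals in $D$, because $\Lambda_{22}$ is order preserving.

For $\tau>0$ let $K_\tau=[I+\tau A,\ \tau B]$ and
$$\Lambda^\tau(X)=\tau^{-1}K_\tau^*XK_\tau+\Pi(X)+M .$$
Let $F_\tau(X)$ be the Schur complement of $\Lambda^\tau(X)$. Fix $V\in D$. For small $\tau$ we have $\Lambda^\tau_{22}(V)>0$. By Lemma 5.1(i), applied to $Z-V$, the operator $\Lambda_{22}^\tau(Z)$ is invertible for $Z\in\Omega$. It is also invertible on $D_V$.

For such $Z$ we have $F_\tau(Z)=W^*\Lambda^\tau(Z)W$ with
$$W=\begin{bmatrix}I\\-\Lambda^\tau_{22}(Z)^{-1}\Lambda^\tau_{21}(Z)\end{bmatrix}.$$
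Hence $\operatorname{Im}F_\tau\ge0$ on $\Omega$, and $F_\tau$ is a Pick map on $D_V$.

Finally, $\mathcal R_\tau(X)=F_\tau(X)-\tau^{-1}X$ is the Schur complement of $\Lambda(X)+\tau[A,B]^*X[A,B]$. As $\tau\to0$, it converges to $\mathcal R$ locally uniformly, together with its derivative. This proves (H5). Resolvent positivity follows from Remark 3.2(ii). $\square$

Thus Theorem 4.3 applies to every such equation that has a stabilizing point and a subsolution in $D$. Theorem 4.5 applies if the subsolution is strict. Each step solves one generalized Lyapunov equation.

### 5.2 Dispensing with the stabilizing initial guess

Finding a suitable starting point is a recognized difficulty for stochastic Riccati equations [12]. For $M>0$ it can be avoided by passing to
$$\mathcal G(Y)=-Y\,\mathcal R(Y^{-1})\,Y,\qquad Y>0 .$$
Dual Riccati operators of this kind, and Newton's method for them, are studied in [3]. What we add is the bound on the number of steps.

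**Theorem 5.3** *Let $M>0$, and let $\varrho\ge2$ be a bound for the norms of $A$, $B$, $\Pi(I)$, $M$ and $M^{-1}$. Suppose that $\mathcal R(\bar X)\le0$ for some $\bar X>0$. Apply the iteration (3), (12) to $\mathcal G$, starting at $Y_0=4\varrho^2I$. Then $X_k=Y_k^{-1}$ converges in norm to a stabilizing solution $X_+>0$ of $\mathcal R(X)=0$. For $0<\delta\le1/4$,*
$$X_k\le X_+\le(1+\delta)X_k\qquad\text{whenever }\ k\ge c'\Bigl(\log^3\bigl(\varrho+\|\bar X\|\bigr)+\log\log\frac1\delta\Bigr),$$
*where $c'$ is an absolute constant.*

One may take for $\bar X$ the cost operator of any exponentially mean-square stabilizing feedback, or $X_+$ itself. The iteration does not use $\bar X$.

**Proof:** Write $X=Y^{-1}$. By Lemma 5.1(ii),
$$\Phi_\tau(Y)=\tau^{-2}\bigl[\Lambda^\tau(X)^{-1}\bigr]_{11}=\tau^{-1}\bigl(X+\tau\mathcal R_\tau(X)\bigr)^{-1}$$
is a concave Pick map. As $\tau\to0$,
$$\Phi_\tau(Y)-\tau^{-1}Y=-\bigl(X+\tau\mathcal R_\tau(X)\bigr)^{-1}\mathcal R_\tau(X)\,Y\ \longrightarrow\ \mathcal G(Y)$$
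locally uniformly, together with the derivative. So $\mathcal G$ is concave and of Pick type. Its derivative
$$\mathcal G'_Y(\Delta)=-\Delta\,\mathcal R(X)Y-Y\mathcal R(X)\Delta+Y\,\mathcal R'_X(X\Delta X)\,Y\tag{16}$$
is bounded on order intervals in $\{Y>0\}$.

We have $\mathcal R(0)\ge\varrho^{-1}I$. For $X_0=Y_0^{-1}$ we have $\Lambda(X_0)\ge(\varrho^{-1}-3\varrho\|X_0\|)I>0$. Hence $\mathcal R(X_0)>0$ and $\mathcal G(Y_0)<0$. By concavity, $\mathcal R'_X(X)\le\mathcal R(X)-\mathcal R(0)$. So (16) gives
$$\mathcal G'_{Y_0}(Y_0)\le-Y_0\bigl(\mathcal R(X_0)+\mathcal R(0)\bigr)Y_0<0 .$$
Thus $Y_0$ is stabilizing for $\mathcal G$, and $Y_1\le Y_0$.

Concavity also gives $\mathcal R(2\bar X)\le2\mathcal R(\bar X)-\mathcal R(0)\le-\varrho^{-1}I$. Therefore $\hat Y=(2\bar X)^{-1}$ satisfies
$$\mathcal G(\hat Y)\ge\bigl(4\varrho\|\bar X\|^2\bigr)^{-1}I .$$
On $[\hat Y,Y_0]$ we have $\|Y\|\le4\varrho^2$, $\|X\|\le2\|\bar X\|$ and $\|\Lambda_{22}(X)^{-1}\|\le\varrho$. So $\|\mathcal G'_Y\|$ is bounded there by a fixed polynomial in $\varrho+\|\bar X\|$. With $u=Y_0$, conditions (6) and (14) therefore hold with $\log\kappa=O(\log(\varrho+\|\bar X\|))$.

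Theorem 4.5 gives a limit $Y_+\ge\hat Y$ with $\mathcal G(Y_+)=0$, and $Y_+\le Y_k\le(1+\delta)Y_+$ for the stated $k$. Inversion gives the asserted inequalities for $X_+=Y_+^{-1}$. Finally, $\mathcal R'_{X_+}(X_+)\le-\mathcal R(0)<0$, so $X_+$ is stabilizing. $\square$

### 5.3 The $L^2$-sensitivity equation

Realizations of minimal $L^2$-sensitivity are determined by an equation of the form
$$\mathcal S(X)=\Pi_1(X)+\hat C-X\bigl(\Pi_2(X^{-1})+\hat B\bigr)X=0,\qquad X>0,$$
see [5, Section 5.3]. Here $\hat B,\hat C>0$, and $\Pi_1,\Pi_2$ have the form of $\Psi$ in Lemma 5.1.

**Corollary 5.4** *Let $\varrho\ge2$ bound the norms of $\Pi_1(I)$, $\Pi_2(I)$, $\hat B^{\pm1}$ and $\hat C^{\pm1}$. The iteration (3), (12) for $\mathcal S$, started at $X_0=4\varrho^2I$, converges to a solution $X_+>0$. For $0<\delta\le1/4$ it satisfies $X_+\le X_k\le(1+\delta)X_+$ after $O(\log^3\varrho+\log\log(1/\delta))$ steps, with an absolute implied constant.*

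**Proof:** By Lemma 5.1(ii), the maps
$$F_\tau(X)=\Pi_1(X)+\hat C+\tau^{-1}\bigl(X^{-1}+\tau\Pi_2(X^{-1})+\tau\hat B\bigr)^{-1}$$
are concave Pick maps. As $\tau\to0$, the maps $F_\tau(X)-\tau^{-1}X$ converge to $\mathcal S(X)$ locally uniformly, together with their derivatives.

For $\hat X=(4\varrho^2)^{-1}I$, direct estimates give $\mathcal S(\hat X)\ge(2\varrho)^{-1}I$ and $\mathcal S(X_0)<0$. Hence
$$-\mathcal S'_{X_0}(X_0-\hat X)\ge\mathcal S(\hat X)-\mathcal S(X_0)>0 .$$
So $X_0$ is stabilizing, and $X_1\le X_0$. The derivative of $\mathcal S$ is bounded on order intervals in $\{X>0\}$, and on $[\hat X,X_0]$ it is bounded by a fixed polynomial in $\varrho$. Now apply Theorem 4.5 with $u=X_0$. $\square$

## A Appendix

**Proof of Theorem 4.6:** We hide a chain of coordinates so that each evaluation reveals only one further link. This device is familiar from lower bounds in convex optimization, such as [15].

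*The family.* Put $m=n^2$, $\rho=1-1/n$ and $\theta=1/(200n)$. For $y\in\mathbb R^m$ let $\psi_0(y)$ be the mean of the $n$ smallest entries of $y$. This function is concave and nondecreasing, and $\psi_0(y+t\mathbf 1)=\psi_0(y)+t$. Convolve it with a smooth even probability density supported in $[-\theta,\theta]^m$. This gives a smooth function $\psi$ with the same three properties and with $\psi_0-\theta\le\psi\le\psi_0$. In particular,
$$\text{at most } n-1 \text{ entries of } y \text{ are smaller than }\psi(y).\tag{17}$$

Let $\chi(s)$ be the average of $\min\{s+t,0\}$ against a smooth probability density in $t$ supported in $[0,\theta]$. Then $\chi$ and $\chi'$ vanish on $[0,\infty)$. The function $(y,s)\mapsto y+\chi(s-y)$ is concave and nondecreasing in both variables, and it lies between $\min\{y,s\}$ and $\min\{y,s\}+\theta$.

Write $x=(x^0,\dots,x^n)$ with $x^i\in\mathbb R^m$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\mathbb R^m$. For indices $a_0,\dots,a_n\in\{1,\dots,m\}$ define $f(x)=F(x)-x$ by
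$$F^0(x)=\mathbf 1-\mathbf e_{a_0},\qquad
F^i(x)=\rho\,\psi(x^{i-1})\,\mathbf 1+\rho\,\chi\bigl(x^{i-1}_{a_{i-1}}-\psi(x^{i-1})\bigr)\,\mathbf e_{a_i}\quad(1\le i\le n).$$
The map $F$ is smooth and concave. Its Jacobian is nonnegative, with row sums at most $\rho$. So all derivatives of $f$ are resolvent positive and stable, and $f$ has a unique zero. Moreover $f(\mathbf 1)\le0$ and $f(-\mathbf 1)\ge(2n)^{-1}\mathbf 1$. This gives (H1)–(H4), (6) and (14) with the stated data.

*The zeros.* Replace $\psi$ and $\chi$ by $\psi_0$ and $\min\{\cdot,0\}$. By induction on $i$, the resulting map has the fixed point $x^i=\rho^{2i}(\mathbf 1-\mathbf e_{a_i})$. It differs from the $\rho$-contraction $F$ by at most $\theta$ in the maximum norm. So the two fixed points differ by at most $n\theta=1/200$. Since $\rho^{2n}\ge1/16$, two members of the family with different $a_n$ have zeros at distance at least $1/16-1/100>1/20$.

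*The adversary.* We may assume that the method evaluates at exactly $n-1$ points $\xi_1,\dots,\xi_{n-1}$. Fix $a_0$ arbitrarily. When $\xi_k$ is presented, choose $a_k$ such that
$$(\xi_j)^k_{a_k}\ge\psi\bigl((\xi_j)^k\bigr)\qquad\text{for all }j\le k .$$
By (17), at most $(n-1)^2<m$ indices are excluded, so this is possible. Return the value and derivative at $\xi_k$ given by the formula for $f$, with the $\chi$-terms omitted for $i>k$. This answer involves only $a_0,\dots,a_k$.

For $i>k$, the choice of $a_{i-1}$ makes the omitted term and its derivative vanish at $\xi_k$. Hence all answers are correct for every choice of $a_n$. The output of the method is therefore the same for all $a_n$. For one of them it misses the zero by at least $1/40$. $\square$
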